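# WORST-CASE CONVERGENCE OF RECEDING HORIZON CONTROL WITH AN EXPECTED VALUE COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies when a robust receding horizon controller that minimizes an expected quadratic cost over affine feedback policies settles to the unconstrained optimal law. The system is linear, the constraints are convex and compact, the horizon is $N\ge2$, and the terminal conditions are derived from the Riccati equation. When the disturbance model is correct, we show that the deviation from the unconstrained law decays in root mean square at least as fast as $\cos^t(\pi/(N+1))$, whatever the system and constraints. Exponential convergence persists for every deterministic disturbance sequence bounded by $b<b_N$ standard deviations, where $b_N\sim\pi/N$. It also persists for conditionally zero mean noise whose covariance is underestimated by a factor less than $1+(N+1)/\lfloor N^2/4\rfloor$. Over the class of all such systems, neither the rate nor the thresholds can be improved: beyond either threshold, there is a system whose state never reaches the terminal set.

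**Keywords:** Predictive Control, Robust Control, Stochastic Control, Convergence Rates, Numerical Radius

## 1. INTRODUCTION

This paper examines the receding horizon control (RHC) law of (Goulart and Kerrigan, 2006; Goulart and Kerrigan, 2008). That law enforces convex constraints for *every* disturbance in a given set, but selects its affine policy by minimizing an *expected* cost. It is input-to-state stabilizing, and agrees with the Riccati feedback $u=Kx$ on the terminal set. We ask how far the disturbance may depart from its statistical model, while remaining admissible, before the controller can fail to settle to this feedback.

For schemes that optimize perturbations to a *fixed* gain, the perturbations vanish for every admissible disturbance sequence (Chisci *et al.*, 2001). When the feedback gains are also optimized, Wang *et al.* (2009) prove convergence with probability one, and obtain deterministic convergence by changing to a different cost. The closest work to ours is (Muñoz-Carpintero and Cannon, 2021), which proves convergence with probability one for the law considered here. It assumes independent, identically distributed, zero mean disturbances that are arbitrarily small with positive probability, and its bound on the convergence time depends on that probability and on the system.

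We give a bound whose rate depends only on the horizon $N$ and on two numbers: a bound $b$ on the conditional mean of the disturbance, and a bound $\kappa$ on its conditional standard deviation. Both are measured in units of the standard deviation used for design. Under the terminal conditions of (Goulart and Kerrigan, 2006), the cost $J$ attributable to the constraints satisfies

$$\mathbb E[J(x(t))]\le4\rho_N(b,\kappa)^{2t}J(x(0))$$

for an explicit function $\rho_N$. The three main cases are as follows.

- For a correct model, $\rho_N(0,1)=\cos(\pi/(N+1))$.
- For deterministic sequences, $\rho_N(b,0)$ crosses one at a threshold $b_N$, where $b_2=\sqrt3$ and $Nb_N\to\pi$.
- For conditionally zero mean noise, $\rho_N(0,\kappa)$ crosses one at a threshold $\kappa_N$, which equals $1+2/N$ for even $N$.

We then show that $\rho_N(b,\kappa)$ is the exact worst-case rate over all systems whenever $b=0$ or $\kappa=0$, and that beyond either threshold the state can be held outside the terminal set forever. The worst-case tolerance to an incorrect disturbance model therefore *shrinks* as the horizon grows. The systems establishing this have mixed state and input constraints, a dimension that grows with $N$, and a disturbance acting on a subspace. A scalar example exhibits the same failure for $N=2$.

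The argument uses the fact that the optimal policy is a projection, which restricts its angle with the shifted previous policy. The resulting rate is a type of numerical radius. The constant $\cos(\pi/(N+1))$ is familiar as the numerical radius of a nilpotent shift (Haagerup and de la Harpe, 1992), and our factor of two in root mean square parallels the bound on operator powers given by Berger's inequality (Pearcy, 1966). Proving sharpness by realizing solutions of a necessary inequality is in the spirit of (Taylor *et al.*, 2017).

*Notation:* For a vector $x$ and matrix $A$, $\|x\|_A^2:=x'Ax$, $\|x\|$ is the Euclidean norm and $\|A\|$ is the Frobenius norm. The interior and convex hull of a set $X$ are $\operatorname{int}X$ and $\operatorname{conv}X$. Predicted states are written $x_i$, and closed-loop states $x(t)$.

## 2. DEFINITIONS AND STANDING ASSUMPTIONS

The system to be controlled is

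$$x^+=Ax+Bu+Gw,\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $(A,B)$ stabilizable and $G$ of full column rank $l\ge1$. The disturbance lies in a convex and compact set $W\subset\mathbb R^l$ with $0\in\operatorname{int}W$. For the purpose of *design*, disturbances are modelled as independent and identically distributed on $W$, with zero mean and identity covariance.

This is the setting of (Goulart and Kerrigan, 2006) after factoring their covariance as $C_w=GG'$. Thus $\|w\|$ measures a disturbance in standard deviations. The disturbances that actually occur lie in $W$, but need not follow the design model.

The constraints are $(x,u)\in Z$, and the terminal set is $X_f$. Both sets are convex and compact, with the origin in their interiors. We fix a horizon $N\ge2$ and weights $Q,R\succ0$, and assume the following throughout.

**A1 (Terminal Conditions)** The matrix $P\succ0$ and the gain $K$ satisfy

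$$P=Q+A'PA-K'SK,\qquad K=-S^{-1}B'PA,\qquad S:=R+B'PB.$$

For all $x\in X_f$ and $w\in W$, both $(x,Kx)\in Z$ and $(A+BK)x+Gw\in X_f$.

For given $N$ and $W$, a *problem* is any choice of $(A,B,G,Q,R,Z,X_f)$, in any dimensions, that meets these assumptions. The minimal robust positively invariant set under $u=Kx$ is denoted $F_\infty$; it is the closure of $\sum_{j\ge0}(A+BK)^jGW$.

## 3. THE EXPECTED VALUE RHC LAW

An affine policy has the form $u_i=v_i+\sum_{j<i}M_{i,j}w_j$ for $0\le i<N$. It is admissible at $x_0=x$ if $(x_i,u_i)\in Z$ for $i<N$ and $x_N\in X_f$, for every $\mathbf w=(w_0,\ldots,w_{N-1})\in W^N$. Its cost, with the expectation taken under the design model, is

$$V_N:=\mathbb E\Big[\|x_N\|_P^2+\sum_{i=0}^{N-1}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)\Big].$$

As in (Wang *et al.*, 2009), we describe a policy by its deviation from the linear law. Write

$$\phi_i(\mathbf w):=S^{1/2}(u_i-Kx_i)=c_i+\sum_{j<i}D_{i,j}w_j.\tag{2}$$

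For fixed $x$, the passage from $(v_i,M_{i,j})$ to $\phi=(c_i,D_{i,j})$ is an affine bijection. The set $\Phi_N(x)$ of admissible $\phi$ is therefore closed and convex. Let $X_N$ be the set of states at which it is non-empty, and define

$$\langle\phi,\tilde\phi\rangle:=\sum_ic_i'\tilde c_i+\sum_{j<i}\operatorname{tr}(D_{i,j}'\tilde D_{i,j}).$$

Summing the standard identity

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2$$

along the predictions gives

$$V_N=\|x\|_P^2+N\operatorname{tr}(G'PG)+\|\phi\|^2.\tag{3}$$

Hence the optimal policy $\phi^*(x)$ is the element of least norm in $\Phi_N(x)$. Its first input defines the RHC law $\mu_N(x)$, and the closed-loop system is

$$x(t+1)=Ax(t)+B\mu_N(x(t))+Gw(t).\tag{4}$$

We call $J(x):=\|\phi^*(x)\|^2$ the *excess cost*. It is the difference between the constrained and unconstrained optimal costs, it vanishes on $X_f$, and

$$\|\mu_N(x)-Kx\|_S^2\le J(x).\tag{5}$$

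The graph of $\Phi_N$ is compact, so $\phi^*$ is bounded and Borel measurable, and all expectations below are well defined.

The following example shows that admissible disturbances can prevent $J$ from tending to zero.

*Example 1.* Consider the system $x^+=u+w/3$ with $|w|\le3$, and with a second input $s$ that acts as a slack variable. Take

$$Z=\{(x,u,s)\in[-3,3]^3\mid x-u/3-s\le1\},\qquad X_f=[-1,1],$$

together with $N=2$, $Q=1/180$ and $R=\operatorname{diag}(1/180,1)$. Then $K=0$, $S=\operatorname{diag}(1/90,1)$, and **A1** holds.

The terminal constraint forces $u_1=0$. The slack $s_1=c+dw_0$ must then satisfy $c+3d\ge u_0$ and $c-3d\ge u_0-2$. Ignoring the box, the least value of $c^2+d^2$ is a convex function $h(u_0)$, equal to $u_0^2/10$ on $[0,10/9]$ and to $(u_0-1)^2+1/9$ for larger $u_0$. Minimizing

$$u_0^2/90+\max\{0,x-1-u_0/3\}^2+h(u_0)$$

gives

$$u_0=\min\Big\{\tfrac32(x-1),\ \tfrac{30}{101}(x+2)\Big\},\qquad1\le x\le3,$$

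and the resulting policy respects the box. For $x\in[5/3,3]$ we have $1\le u_0\le3/2$. Every disturbance sequence with values in $[2,3]$ therefore keeps the state in $[5/3,3]$. The controller always plans to reach $X_f$ in two steps, and never does so.

## 4. PRELIMINARY RESULTS

We first relate the optimal policies at consecutive times. For $w\in W$, let $T_w\phi$ be the policy obtained by substituting $w$ for the first disturbance, discarding the first stage and appending a zero. Its coefficients at stage $i$ are

$$c_{i+1}+D_{i+1,0}w\qquad\text{and}\qquad D_{i+1,j+1},\quad j<i.$$

Here and below, coefficients with first index $N$ are zero.

**Lemma 2.** (Consecutive Policies). If $x\in X_N$, $w\in W$ and $x^+=Ax+B\mu_N(x)+Gw$, then $x^+\in X_N$ and

$$\|\phi^*(x^+)\|^2\le\langle\phi^*(x^+),T_w\phi^*(x)\rangle.\tag{6}$$

PROOF. Feasibility follows from the usual shift argument (Goulart *et al.*, 2006). The predictions from $x^+$ under $T_w\phi^*(x)$ are predictions from $x$ under $\phi^*(x)$, advanced by one step. They satisfy the constraints and reach $X_f$ after $N-1$ steps. The last input is $Kx_{N-1}$, so **A1** gives $T_w\phi^*(x)\in\Phi_N(x^+)$.

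The least norm element $\phi^*$ of a convex set satisfies $\langle\phi^*,\phi-\phi^*\rangle\ge0$ for every $\phi$ in that set, which yields (6). □

We next describe the disturbances that may actually occur, and the rate associated with them.

**Definition 3.** (Disturbance Classes). For $b,\kappa\ge0$, the class $\mathcal D(b,\kappa)$ consists of the random sequences with values in $W$ such that, almost surely for each $t$, the conditional mean $\bar w(t)$ and conditional covariance $C(t)$ of $w(t)$ given $w(0),\ldots,w(t-1)$ satisfy

$$\|\bar w(t)\|\le b,\qquad C(t)\preceq\kappa^2I.$$

The design model belongs to $\mathcal D(0,1)$. Every deterministic sequence in $W$ with $\|w(t)\|\le b$ belongs to $\mathcal D(b,0)$.

**Definition 4.** (Rate). Let $y=(p,q)$ have non-negative entries $p_i$, $0\le i<N$, and $q_{i,j}$, $0\le j<i<N$. Define $\Gamma(y):=(\hat p,\hat q)$ by

$$\hat p_i:=\sqrt{(p_{i+1}+bq_{i+1,0})^2+\kappa^2q_{i+1,0}^2},\qquad\hat q_{i,j}:=q_{i+1,j+1},$$

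and set

$$\rho_N(b,\kappa):=\max\{y'\Gamma(y)\mid y\ge0,\ \|y\|=1\}.\tag{7}$$

The two thresholds are the positive numbers given by

$$b_N^2:=\min_\eta\frac{\sum_{k=0}^N(\eta_{k+1}-\eta_k)^2}{\sum_{k=1}^N(1-1/k)\eta_k^2},\qquad\kappa_N^2:=1+\frac{N+1}{\lfloor N^2/4\rfloor}.\tag{8}$$

The minimum is over real sequences with $\eta_0=\eta_{N+1}=0$ and non-zero denominator.

**Proposition 5.** (Thresholds).

(i) If $\kappa\le1$, then $\rho_N(0,\kappa)=\cos(\pi/(N+1))$.

(ii) $\rho_N(b,0)<1$ if $b<b_N$, and $\rho_N(b,0)>1$ if $b>b_N$.

(iii) $\rho_N(0,\kappa)<1$ if $\kappa<\kappa_N$, and $\rho_N(0,\kappa)>1$ if $\kappa>\kappa_N$.

PROOF. For (i), put $r_i:=(p_i^2+\sum_jq_{i,j}^2)^{1/2}$. The entries of $\Gamma(y)$ with first index $i$ form a vector of norm at most $r_{i+1}$. Therefore

$$y'\Gamma(y)\le\sum_{i=0}^{N-2}r_ir_{i+1}\le\cos\Big(\frac\pi{N+1}\Big)\|y\|^2,$$

since the adjacency matrix of a path on $N$ vertices has largest eigenvalue $2\cos(\pi/(N+1))$. Equality holds when $q=0$ and $p_i=\sin((i+1)\pi/(N+1))$.

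For (ii) and (iii), we first eliminate most of $q$. Put $d_i:=q_{i+1,0}$ and $a_i:=1-1/(N-i)$. For $i\le N-2$, the diagonal $\delta_j:=q_{i+1+j,j}$ runs from $\delta_0=d_i$ to $\delta_L=0$, where $L:=N-1-i$. By the Cauchy–Schwarz inequality,

$$\sum_{j<L}(\delta_j^2-\delta_j\delta_{j+1})=\frac{d_i^2}2+\frac12\sum_{j<L}(\delta_j-\delta_{j+1})^2\ge\frac{d_i^2}{2a_i},$$

with equality exactly when $\delta_j$ is affine in $j$. Consequently $\|y\|^2-y'\Gamma(y)\ge H(p,d)$, where

$$H(p,d):=\sum_{i=0}^{N-1}p_i^2+\sum_{i=0}^{N-2}\Big(\frac{d_i^2}{2a_i}-p_i\sqrt{(p_{i+1}+bd_i)^2+\kappa^2d_i^2}\Big).$$

Equality can be attained for any $(p,d)\ge0$, and the inequality is strict if $(p,d)=0$ but $y\ne0$. It follows that $\rho_N<1$ if $H$ is positive at every non-zero $(p,d)\ge0$, and that $\rho_N>1$ if $H$ takes a negative value.

If $\kappa=0$, then $H$ is minimized over $d$ uniquely at $d_i=ba_ip_i$. Writing $\eta_k:=p_{N-k}$ for $1\le k\le N$, we obtain

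$$2\min_dH=\sum_{k=0}^N(\eta_{k+1}-\eta_k)^2-b^2\sum_{k=1}^N(1-1/k)\eta_k^2.$$

This proves (ii), because the minimizer in (8) can be taken non-negative.

If $b=0$, put $g_i:=1+1/(i+1)$, so that $g_0=2$ and $g_i+1/g_{i-1}=2$. Applying

$$p_i\sqrt{p_{i+1}^2+\kappa^2d_i^2}\le\frac{g_ip_i^2}2+\frac{p_{i+1}^2+\kappa^2d_i^2}{2g_i}$$

to each term gives $H\ge\frac12\sum_{i\le N-2}(1/a_i-\kappa^2/g_i)d_i^2$. Moreover,

$$\min_{0\le i\le N-2}\frac{g_i}{a_i}=\min_{1\le j\le N-1}\Big(1+\frac1j\Big)\Big(1+\frac1{N-j}\Big)=\kappa_N^2.\tag{9}$$

Thus, for $\kappa<\kappa_N$, we have $H>0$ whenever $d\ne0$. If $d=0$, then $H=\sum p_i^2-\sum p_ip_{i+1}$, which is positive for $p\ne0$.

For $\kappa>\kappa_N$, let $i$ attain the minimum in (9). Take $p_k=k+1$ for $k\le i$ and $d_i=(i+2)/\kappa$, with all other entries zero. Then

$$H=\frac{(i+1)(i+2)}2\Big(\frac{g_i}{a_i\kappa^2}-1\Big)<0.\qquad\square$$

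**Proposition 6.** (Size of $b_N$). The sequence $b_N$ is non-increasing, with $b_2^2=3$, $b_3^2=3-\sqrt3$ and $b_4<1$. Furthermore,

$$b_N>\frac\pi{N+1}\quad(N\ge2),\qquad b_N\le\frac\pi{\sqrt{(N+1)(N-3)}}\quad(N\ge4).$$

PROOF. Monotonicity follows by appending a zero to $\eta$. A minimizer in (8) satisfies

$$2\eta_k-\eta_{k-1}-\eta_{k+1}=b_N^2(1-1/k)\eta_k,\qquad1\le k\le N.$$

Starting from $\eta_1=1$, this recursion gives $\eta_2=2$, $\eta_3=3-b_N^2$ and, for $N\ge3$, $\eta_4=\frac23(3-b_N^2)^2-2$. The least roots of $\eta_{N+1}=0$ are the stated values for $N=2,3$. The choice $(\eta_1,\ldots,\eta_4)=(1,2,2,1)$ shows that $b_4^2\le48/65$.

Let $\vartheta:=\pi/(2N+2)$. The numerator in (8) is at least $4\sin^2\vartheta\sum\eta_k^2$, with equality for $\eta_k=\sin2k\vartheta$. The denominator is at most $(1-1/N)\sum\eta_k^2$. The lower bound follows from $\sin^2\vartheta\ge\vartheta^2(1-\vartheta^2/3)>\vartheta^2(1-1/N)$.

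For $\eta_k=\sin2k\vartheta$ we have $\sum\eta_k^2=(N+1)/2$ and

$$\sum\eta_k^2/k\le2\vartheta\sum\eta_k=2\vartheta\cot\vartheta\le2.$$

The denominator is then at least $(N-3)/2$, which gives the upper bound. □

## 5. CONVERGENCE OF RHC LAW

We can now bound the excess cost along closed-loop trajectories.

**Theorem 7.** (Convergence Rate). For every problem, every $x(0)\in X_N$ and every disturbance in $\mathcal D(b,\kappa)$, the solution of (4) satisfies

$$\mathbb E[J(x(t))]\le4\rho_N(b,\kappa)^{2t}J(x(0)),\qquad t\ge0.\tag{10}$$

PROOF. Let $c_i(t)$ and $D_{i,j}(t)$ be the coefficients of $\phi^*(x(t))$, which are determined by the disturbances before time $t$. Let $y(t)$ have entries

$$p_i(t):=\big(\mathbb E\|c_i(t)\|^2\big)^{1/2},\qquad q_{i,j}(t):=\big(\mathbb E\|D_{i,j}(t)\|^2\big)^{1/2},$$

and put $\nu_t:=\|y(t)\|$, so that $\nu_t^2=\mathbb E[J(x(t))]$.

For $c=c_{i+1}(t)$ and $D=D_{i+1,0}(t)$, the conditional expectation of $\|c+Dw(t)\|^2$ is

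$$\|c+D\bar w(t)\|^2+\operatorname{tr}(DC(t)D')\le(\|c\|+b\|D\|)^2+\kappa^2\|D\|^2.$$

By Minkowski's inequality, the unconditional expectation is at most $\hat p_i(t)^2$. Taking expectations in (6), and applying the Cauchy–Schwarz inequality to each coefficient, gives

$$\nu_{t+1}^2\le y(t+1)'\Gamma(y(t)).\tag{11}$$

Fix $\tau\ge1$. We may assume that $\nu_\tau>0$, in which case (11) shows that all earlier $\nu_t$ are positive. Let $\xi_0=\xi_\tau=1/\sqrt2$, let $\xi_t=1$ for $0<t<\tau$, and put $\gamma_t:=\xi_t/\nu_t$. Define a single vector $\bar y$ entrywise by

$$\bar y_k:=\Big(\sum_{t=0}^\tau\gamma_t^2y_k(t)^2\Big)^{1/2},$$

so that $\|\bar y\|^2=\sum\xi_t^2=\tau$.

The square of each entry $\Gamma_k$ is a quadratic form with non-negative coefficients. Applying the Cauchy–Schwarz inequality to its cross term gives $\sum_t\gamma_t^2\Gamma_k(y(t))^2\le\Gamma_k(\bar y)^2$. A second application, together with (11), yields

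$$\sum_{t=0}^{\tau-1}\xi_t\xi_{t+1}\frac{\nu_{t+1}}{\nu_t}\le\sum_k\sum_{t=0}^{\tau-1}\gamma_{t+1}y_k(t+1)\,\gamma_t\Gamma_k(y(t))\le\bar y'\Gamma(\bar y)\le\tau\rho_N(b,\kappa).$$

The $\tau$ terms on the left have product $\nu_\tau/(2\nu_0)$. By the inequality of arithmetic and geometric means, $\nu_\tau\le2\rho_N(b,\kappa)^\tau\nu_0$. □

**Corollary 8.** (Convergence to the Linear Law). In Theorem 7, suppose that $\rho_N(b,\kappa)<1$. Then $\mu_N(x(t))-Kx(t)$ and the distance from $x(t)$ to $F_\infty$ tend to zero, almost surely and exponentially in mean square. In particular, they tend to zero exponentially along *every* sequence in $W$ with $\sup_t\|w(t)\|<b_N$.

PROOF. Let $\tilde x(t)\in F_\infty$ be the response of (1) to the same disturbance under $u=Kx$, with $\tilde x(0)=0$. The difference $e:=x-\tilde x$ satisfies

$$e^+=(A+BK)e+B(\mu_N(x)-Kx).$$

The matrix $A+BK$ is Schur stable, so (5) and (10) give exponential decay in mean square. The squares of both quantities are then summable almost surely. □

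*Remark 9.* For a correct disturbance model, (10) reads

$$\mathbb E[J(x(t))]\le4\cos^{2t}\Big(\frac\pi{N+1}\Big)J(x(0)).$$

Only the first two conditional moments are used, and small disturbances need never occur. If the policies are restricted to $D_{i,j}=0$, as in (Chisci *et al.*, 2001), the same proof gives this bound along every admissible sequence.

*Remark 10.* Let $\bar b:=\max_{w\in W}\|w\|$. Either of two changes to the cost ensures convergence for all admissible sequences, without altering $X_N$.

The first is to evaluate the cost with covariance $\lambda^2I$. This amounts to replacing $w$ by $w/\lambda$ in the analysis, so $\lambda>\bar b/b_N$ suffices. One may take $\lambda=\bar b(N+1)/\pi$.

The second is to weight stage $i$ of $\|\phi\|^2$ by $\lambda^{2i}$, in the manner of (Anderson and Moore, 1969). In the variables $\lambda^i\phi_i$ the shift becomes $T_w/\lambda$, so the rate becomes $\rho_N/\lambda$. With $\chi:=1+b$, the inequalities

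$$bp_iq_{i+1,0}\le\frac{b^2p_i^2}{2\chi}+\frac{\chi q_{i+1,0}^2}2,\qquad q_{i,j}q_{i+1,j+1}\le\frac{q_{i,j}^2}{2\chi}+\frac{\chi q_{i+1,j+1}^2}2$$

show that $\rho_N(b,0)\le1+b^2/(2+2b)$. Hence $\lambda>1+\bar b^2/(2+2\bar b)$ suffices for every horizon.

## 6. SHARPNESS OF THE BOUNDS

The proof of Theorem 7 uses the controller only through (6). We now show that finite families of policies satisfying (6) strictly can be reproduced by an actual controller.

Call a finite set $\Sigma\subset W$ *separated* if it contains no extreme point of $W$, and each of its points lies in a face of $W$ containing no other point of $\Sigma$. The set $W$ counts as a face of itself.

**Proposition 11.** (Realization). Let $\Sigma$ be separated, and let $\{\phi^\alpha\}$ be a finite family of arrays $(c_i,D_{i,j})$ as in (2), all with the same number of rows. Suppose that certain pairs $(\alpha,\sigma)$ with $\sigma\in\Sigma$ are assigned a successor index $\alpha\sigma$ such that

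$$\|\phi^{\alpha\sigma}\|^2<\langle\phi^{\alpha\sigma},T_\sigma\phi^\alpha\rangle.\tag{12}$$

Then, for all sufficiently small $\epsilon>0$, there exist a problem and vectors $z_1^\alpha$ such that, for each of these pairs, the state $x=(z_1^\alpha,\sigma)$ has the following properties:

(i) $x\in X_N$, and its closed-loop successor under any $w\in W$ is $(z_1^{\alpha\sigma},w)$.

(ii) $J(x)=\|\phi^{\alpha\sigma}\|^2+O(\epsilon)$.

(iii) $x\notin X_f$, the distance from $x$ to $F_\infty$ is one, and $\|\mu_N(x)-Kx\|\ge1$.

If $W$ is a polytope, then so are $Z$ and $X_f$.

PROOF. *The system.* Take the state $x=(z,\omega)$ and input $u=(\zeta,s)$, where $s$ has the dimension of $\phi_i^\alpha$, with

$$z^+=\zeta,\qquad\omega^+=w.$$

Let $Q=\frac\epsilon2I$ and $R=\operatorname{diag}(\frac\epsilon2I,I)$. Since $A=0$, we have $K=0$, $P=Q$, $S=\operatorname{diag}(\epsilon I,I)$ and $F_\infty=\{0\}\times W$.

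The vector $z$ records which policy is being executed, its stage, and the earlier disturbances. It has one block of length $1+(i-1)l$ for each pair $(\alpha,i)$ with $1\le i<N$, and a final block of length one. For $1\le i<N$, let $z_i^\alpha(\mathbf w)$ equal $(1,w_0,\ldots,w_{i-2})$ in block $(\alpha,i)$ and zero elsewhere. Let $\bar z$ be the unit vector of the final block, and put $z_N^\alpha:=\bar z$, $z_{N+1}^\alpha:=0$ and $\phi_N^\alpha:=0$.

*The constraints.* Let $Z$ be the convex hull of three kinds of points $(z,\omega,\zeta,s)$:

- *Continuation points* $\big(z_i^\alpha(\mathbf w),\,w_{i-1},\,z_{i+1}^\alpha(\mathbf w),\,\phi_i^\alpha(\mathbf w)\big)$, for all $\alpha$, $1\le i\le N$ and $\mathbf w\in W^i$. These depend affinely on $\mathbf w$.
- *Restart points* $(z_1^\alpha,\,\sigma,\,z_1^{\alpha\sigma},\,\phi_0^{\alpha\sigma})$, whenever $\alpha\sigma$ is defined.
- *Central points*, for which $\omega\in W$ and $\|(z,\zeta,s)\|_1\le1/2$.

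Take

$$X_f:=\operatorname{conv}\big(\{\bar z\}\cup\{z\mid\|z\|_1\le1/2\}\big)\times W.$$

Both sets are convex and compact with the origin in their interiors, and they are polytopes if $W$ is. The central points and the continuation points with $i=N$ show that $X_f\times\{0\}\subseteq Z$. Since also $\{0\}\times W\subseteq X_f$, **A1** holds.

*The admissible policies.* Fix $x=(z_1^\alpha,\sigma)$ and put $\beta:=\alpha\sigma$. Two admissible affine policies are

$$U_i:=\big(z_{i+1}^\beta(\mathbf w),\phi_i^\beta(\mathbf w)\big),\qquad\tilde U_i:=\big(z_{i+2}^\alpha(\sigma,\mathbf w),\phi_{i+1}^\alpha(\sigma,\mathbf w)\big).$$

We claim that every admissible policy is a convex combination of these two.

Define the *mass* of $z$ as the sum of the first entries of its blocks. It equals one at continuation and restart points, and is at most $1/2$ at central points. A point of $Z$ with mass one is therefore a convex combination of continuation and restart points only. In any such combination, the first entry of a block of $z$ is the total weight of the points whose $z$-component occupies that block.

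Apply this to $(x,u_0)$. All the points used occupy block $(\alpha,1)$, and their $\omega$-components average to $\sigma$. These components lie in every face of $W$ containing $\sigma$, so the only restart point available is the one for $(\alpha,\sigma)$. Let $\theta$ be its weight. If $\theta<1$, the $\omega$-components of the continuation points also average to $\sigma$. Since those points are affine in their argument, $u_0=\theta U_0+(1-\theta)\tilde U_0$.

Now let $\mathbf w$ be a sequence of extreme points of $W$, and suppose that $u_j=\theta U_j+(1-\theta)\tilde U_j$ along it for all $j<i$, where $1\le i<N$. Then

$$x_i=\big(\theta z_i^\beta(\mathbf w)+(1-\theta)z_{i+1}^\alpha(\sigma,\mathbf w),\ w_{i-1}\big)$$

has mass one. Because $w_{i-1}$ is extreme, every point used to represent $(x_i,u_i)$ has $\omega=w_{i-1}$, and so none is a restart point.

The vectors $z_i^\beta$ and $z_{i+1}^\alpha$ occupy different blocks. For each of these blocks, $x_i$ determines the total weight of the continuation points used. It also determines their average argument, except in the final block, where the input is zero in any case. Affinity then gives $u_i=\theta U_i+(1-\theta)\tilde U_i$. By induction this holds for all $i<N$. Affine functions that agree on the extreme points of $W^N$ coincide, which proves the claim.

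*The optimal policy.* By (3), the cost on this segment is a constant plus $\|S^{1/2}(\theta U+(1-\theta)\tilde U)\|^2$, with $S^{1/2}$ applied at each stage. It is minimized at $\theta=1$ provided that

$$\langle S^{1/2}U,S^{1/2}(\tilde U-U)\rangle=\langle\phi^\beta,T_\sigma\phi^\alpha-\phi^\beta\rangle+O(\epsilon)$$

is positive. By (12), this holds for all of the finitely many pairs once $\epsilon$ is small. Hence $U$ is optimal and $\mu_N(x)=(z_1^\beta,\phi_0^\beta)$, which gives (i) and (ii). Property (iii) follows because $\|z_1^\alpha\|=\|z_1^\beta\|=1$, and $\bar z$ is the only $z$-component of mass one in $X_f$. □

**Theorem 12.** (Sharpness). Let $N\ge2$, and consider either of the following cases:

(a) $W$ is any set as in Section 2, $\Sigma=\{\sigma\}$ with $\sigma\in\operatorname{int}W$, and $\rho:=\rho_N(\|\sigma\|,0)$.

(b) $W=[-\kappa,\kappa]^2$ with $\kappa\ge1$, $\Sigma=\{(\kappa,0),(-\kappa,0)\}$, and $\rho:=\rho_N(0,\kappa)$.

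Then the following hold, with polytopic constraints whenever $W$ is a polytope.

(i) For any $r\in(0,\rho)$ and $\tau\ge1$, there exist a problem and an initial state such that $J(x(t+1))\ge r^2J(x(t))>0$ for all $t<\tau$ and all disturbance sequences in $\Sigma$.

(ii) If $\rho>1$, there exist a problem and an initial state such that, for all $t\ge0$ and all disturbance sequences in $\Sigma$, the state $x(t)$ lies outside $X_f$, its distance to $F_\infty$ is one, and $\|\mu_N(x(t))-Kx(t)\|\ge1$.

PROOF. In both cases $\Sigma$ is separated. Let $y=(p,q)$ attain the maximum in (7). We construct a finite family, with all successors defined, such that

$$\|\phi^\alpha\|=1,\qquad\langle\phi^{\alpha\sigma},T_\sigma\phi^\alpha\rangle=\rho.\tag{13}$$

In case (a), write $\sigma=\|\sigma\|f$ with $\|f\|=1$. Take the single scalar-valued policy $c_i=p_i$, $D_{i,j}=q_{i,j}f'$, and make it its own successor. Then (13) is immediate from Definition 4.

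In case (b), the indices are $\alpha=(\alpha_1,\ldots,\alpha_{N-1})\in\Sigma^{N-1}$, with $\alpha\sigma:=(\sigma,\alpha_1,\ldots,\alpha_{N-2})$. Let $e_1,\ldots,e_N$ be the standard basis of $\mathbb R^N$. For every $\alpha$, take

$$D_{i,j}:=q_{i,j}\,e_{i-j}\begin{bmatrix}1&0\end{bmatrix},\qquad c_{N-1}:=p_{N-1}e_N.$$

For $i=N-2,\ldots,0$, define $c_i(\alpha_1,\ldots,\alpha_{N-1-i})$ to be the vector of length $p_i$ in the direction of

$$c_{i+1}(\alpha_2,\ldots,\alpha_{N-1-i})+D_{i+1,0}\alpha_1,\tag{14}$$

using the direction $e_N$ if (14) is zero. By induction, $c_i$ lies in the span of $e_{i+1},\ldots,e_N$. The two terms in (14) are thus orthogonal, and their sum has length $\hat p_i$. Each coefficient of $\phi^{\alpha\sigma}$ is aligned with the corresponding coefficient of $T_\sigma\phi^\alpha$, and their norms are the entries of $y$ and $\Gamma(y)$ respectively. This proves (13).

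If $\rho>1$, then (13) implies (12), and Proposition 11 gives (ii).

For (i), choose $\tilde r\in(r,\rho)$ and use the family $\phi^{(\alpha,t)}:=\tilde r^{\,t}\phi^\alpha$, $0\le t\le\tau+1$. For $t\le\tau$, let the successor of $(\alpha,t)$ under $\sigma$ be $(\alpha\sigma,t+1)$. Condition (12) holds because $\tilde r<\rho$. Starting from an index $(\alpha,0)$, Proposition 11 gives $J(x(t))=\tilde r^{\,2t+2}+O(\epsilon)$ for $t\le\tau$, and (i) follows for small $\epsilon$. □

*Remark 13.* The constant sequence in case (a) belongs to $\mathcal D(\|\sigma\|,0)$, and independent fair signs in case (b) give a sequence in $\mathcal D(0,\kappa)$. For $\kappa<1$, case (a) with $\sigma=0$ applies by Proposition 5(i). Thus, when $b=0$ or $\kappa=0$, no smaller rate is valid in (10) for all $W$ and all problems, even if the factor 4 is enlarged.

Part (ii) is consistent with input-to-state stability and with (Muñoz-Carpintero and Cannon, 2021), since its disturbances are bounded away from zero.

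**Corollary 14.** (Convergence for All Disturbances). Fix $N$ and $W$, and let $\bar b:=\max_{w\in W}\|w\|$.

(i) If $\bar b<b_N$, then $x(t)$ converges to $F_\infty$ for every problem, every $x(0)\in X_N$ and every disturbance sequence in $W$.

(ii) If $\bar b>b_N$, then some problem has a closed-loop equilibrium outside $X_f$ under a constant disturbance in $\operatorname{int}W$.

For $N\ge4$, case (ii) holds for every disturbance model satisfying the assumptions of Section 2.

PROOF. Part (i) follows from Corollary 8. For (ii), choose $\sigma\in\operatorname{int}W$ with $\|\sigma\|>b_N$, and apply Proposition 5(ii) and Theorem 12. The family used in case (a) has one member, so the state is constant. Finally, $\bar b^2\ge\mathbb E\|w\|^2=l\ge1$ under the design model, whereas $b_N<1$ for $N\ge4$ by Proposition 6. □

## 7. CONCLUSIONS

For linear systems with convex constraints and Riccati terminal conditions, we have bounded the rate at which the expected value RHC law approaches the unconstrained optimal law. The rate depends only on the horizon and on the first two conditional moments of the disturbance. In the worst case over all systems, the controller tolerates deterministic disturbances of about $\pi/N$ standard deviations. For conditionally zero mean noise, it tolerates a relative underestimate of about $2/N$ in the standard deviation.

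We have not determined the behaviour exactly at the thresholds, or whether the bound is sharp when $b$ and $\kappa$ are both positive. It also remains to be seen how much the thresholds improve when the state dimension is fixed or only the inputs are constrained.
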